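\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\law}{\xrightarrow{\mathcal L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Efficient Estimation for Periodic Fractional Autoregressive Process\\ with Stable, Unit or Explosive Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the periodic autoregressive process driven by fractional Gaussian noise (PFAR), with unknown coefficients, Hurst index $0<H<1$ and scale. Cai and Shang proposed a One-Step estimator for order one, period two and coefficients in $(-1,1)$, based on the likelihood of the sums over each cycle. We construct a One-Step estimator from the whole sample. For order one we find its limit law for every period and all real coefficients, with no stability condition and no knowledge of the regime. It is efficient in the stable case, where every order is allowed, and in the explosive case. At unit and explosive roots, the coefficients are estimated as well as if the law of the noise were known, and $H$ as well as if the noise were observed. At a unit root, periodicity and memory interact and produce the rates $n$, $n^{H+1/2}$ and $n^{3/2-H}$.
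\end{abstract}

\section{Introduction}
Hydrological and economic records often combine a seasonal response to their own past with noise that is persistent or rough. A natural model for such data is the PFAR($p$) process
\begin{equation}\label{model}
X_t=\sum_{i=1}^p\phi_i(t)X_{t-i}+\sigma\e_t,\qquad \phi_i(t+T)=\phi_i(t),
\end{equation}
where $T$ is the period and $\e$ is fractional Gaussian noise (fGn) with Hurst index $H$. Cai and Shang \cite{CS} introduced this model and treated $p=1$, $T=2$, $\sigma=1$ and $|\phi(1)|,|\phi(2)|<1$. They estimate $H$ by log-periodogram regression on the cycle sums $Z_k$, estimate the coefficients by generalized least squares (GLSE), and take one scoring step. Their main result \cite[Theorem 4.5]{CS} states that the outcome is asymptotically normal, with the inverse Fisher information of $(Z_k)$ as covariance. This leaves two problems. Summing over a cycle discards information. Also, stability has to be known in advance, although it is hard to tell a strongly persistent series from an integrated one.

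We make three contributions. First, we find the limit of the likelihood of the whole sample. We do so for every stable PFAR($p$) model, and for every PFAR(1) model, stable or not. Second, we give an initial estimator whose construction and rate for $H$ are the same in all these cases. Third, we prove that one Newton step from it is equivalent to maximum likelihood, and we identify the limit law. For $p=1$ the answer depends on $\rho=\phi(1)\cdots\phi(T)$. When $\rho=1$ it also depends on $\bar\gamma=T^{-1}\sum_{u=1}^T(\phi(1)\cdots\phi(u))^{-1}$. Table \ref{tab} lists the rates for the coefficients. The rate for $(H,\sigma)$ is always $\sqrt n$.

\begin{table}[ht]
\centering
\caption{Rates for the $T$ coefficients of a PFAR(1) model with $n$ observations}\label{tab}
\begin{tabular}{lcc}
\toprule
Case & one direction & the other $T-1$ directions\\
\midrule
$|\rho|<1$ & $\sqrt n$ & $\sqrt n$\\
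$\rho=-1$ & $n$ & $n$\\
$\rho=1$, with $\phi\equiv1$ or with $H>\frac12$, $\bar\gamma\ne0$ & $n$ & $n^{H+1/2}$\\
$\rho=1$, all other cases & $n^{3/2-H}$ & $n$\\
$|\rho|>1$ & $|\rho|^{n/T}$ & $|\rho|^{n/T}$\\
\bottomrule
\end{tabular}
\end{table}

For stable autoregressions with constant coefficients and a known Gaussian noise law, maximum likelihood is studied in \cite{BCK,Sol}. Ben Hariz et al.\ \cite{BBCS} allow $H$ to be unknown and use the One-Step method of Le Cam \cite{LC56}. The general likelihood theory for fractional Gaussian series \cite{Dah,LRR,CGLL}, with its recent extensions \cite{CM,TYZ}, concerns scalar stationary sequences. It does not cover \eqref{model} with varying coefficients, where modulation carries the spectral singularity of the noise to the seasonal frequencies.

Outside the stable region, periodic models with short memory errors are treated by Boswijk and Franses \cite{BF} at a unit root and by Dehay \cite{Deh} at an explosive root. Without periodicity, Sowell \cite{Sow} studies least squares at a unit root with fractional errors, and Johansen and Nielsen \cite{JN} study likelihood inference in a model built on fractional differencing. In continuous time with known $H$, the drift estimator is analysed in \cite{KL,TXY}, the latter for every sign of the drift. To our knowledge, joint efficient estimation in \eqref{model} is new for $T\ge2$, and at unit and explosive roots it is new even for $T=1$.

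Several of our tools are classical. The comparison of an inverse Toeplitz matrix with its Whittle approximation follows the idea of \cite{Dah}. Separating unit root regressors by frequency goes back to \cite{CW}, and the treatment of an explosive regressor to \cite{And}. Bounding a likelihood ratio by Hellinger affinities and a net is the method of \cite{LC73,IH}. The estimates needed here are proved in full, and no result of \cite{CS} is used.

Section 2 fixes the setting and describes the limits. Section 3 treats the initial estimator, and Section 4 contains the main theorem on the One-Step estimator. Section 5 compares it with the method of cycle sums, and Section 6 concludes. The proofs are in the Appendices.

\section{Preliminaries}
\subsection{The Model, Notations and Assumptions}
We observe $X_{1-p},\dots,X_n$ with $n=NT$. The parameter is $\theta=(\phi,H,\sigma)$, where $\phi=(\phi_i(u))\in\R^{pT}$. Put $d\mu=d\lambda/2\pi$ on $[-\pi,\pi]$. The noise has covariance
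\[
\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big)=\int e^{ik\lambda}f_H\,d\mu,
\]
where $f_H(\lambda)=2\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}$. Write $f=f_H$ and $h=\partial_H\log f_H$. On isolating the term $j=0$, we see that $|\lambda|^{2H-1}f_H(\lambda)$ is positive on $[-\pi,\pi]$, and that it and its $H$-derivatives are $C^1$ in $\lambda$. Hence, locally uniformly in $H$ and for $j\le3$,
\begin{equation}\label{fb}
f\asymp|\lambda|^{1-2H},\qquad |\partial_H^jf|\le C(1+|\log|\lambda||)^jf,\qquad |\partial_\lambda\log f|+|\partial_\lambda h|\le C/|\lambda|.
\end{equation}

Let $\mathbf X_k$ and $\boldsymbol\e_k$ be the vectors formed by the $k$-th cycles of $X$ and $\e$. With $\mathcal B$ the lag in $k$, \eqref{model} reads $\Phi_\phi(\mathcal B)\mathbf X_k=\sigma\boldsymbol\e_k$ for a $T\times T$ matrix polynomial $\Phi_\phi$. Its determinant $P_\phi$ has degree at most $pT$, and $P_\phi(0)=1$. If $p=1$, then $P_\phi(z)=1-\rho z$. We assume the following.

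\medskip\noindent
$\mathcal A_0$: $\theta$ is an interior point of a compact box $\Theta\subset\R^{pT}\times(0,1)\times(0,\infty)$. Its side in $H$ is $[H_-,H_+]$.

\smallskip\noindent
$\mathcal A_1$: One of three cases holds: (S) $P_\phi$ has no zero in $|z|\le1$; (U) $p=1$ and $|\rho|=1$; (E) $p=1$ and $|\rho|>1$.

\smallskip\noindent
$\mathcal A_2$: The initial values $X_{1-p},\dots,X_0$ are fixed numbers.

\medskip
For $p=1$, $\mathcal A_1$ is no restriction. Theorem \ref{stat} replaces $\mathcal A_2$ by the periodically stationary start used in \cite{CS}.

\textbf{Notation.} We also write $X$ and $\e$ for the vectors with indices $1,\dots,n$. Let $\Omega=\Omega_H$ be the covariance matrix of $\e$ and $\dot\Omega=\partial_H\Omega_H$. Put
\[
\xi=\Omega^{-1/2}\e,\qquad K=\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2},\qquad |x|_H^2=x^\top\Omega_H^{-1}x,\qquad \hat x(\lambda)=\sum_tx_te^{-it\lambda}.
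\]
Vectors are extended by zero outside $[1,n]$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A prime marks another parameter value. The positive constants $c,C$ do not depend on $n$. Let $R$ be the $n\times pT$ matrix with columns $(X_{t-i}\one\{t\equiv u \bmod T\})_{t\le n}$. Up to a constant, the log-likelihood is
\begin{equation}\label{lik}
l_n(\theta)=-n\log\sigma-\tfrac12\log\det\Omega_H-\frac1{2\sigma^2}|X-R\phi|_H^2 .
\end{equation}

\subsection{Properties of the Matrices $\Omega_H$ and $\Omega_H^{-1}$}
\begin{lemma}\label{mat}
The following hold uniformly in $H,H'\in[H_-,H_+]$ and $n\ge2$.
\begin{enumerate}
\item[(i)] If $x_t=\int ge^{it\lambda}d\mu$ for $1\le t\le n$, then $|x|_H^2\le\int|g|^2f^{-1}d\mu$. In particular $|x|_H\le C\sum_t|x_t|$.
\item[(ii)] $\|\Omega\|\le Cn^{(2H-1)_+}$ and $\|\Omega^{-1}\|\le Cn^{(1-2H)_+}$.
\item[(iii)] $\|\Omega^{-1/2}(\partial_H^j\Omega)\Omega^{-1/2}\|\le C\log^jn$ for $j\le3$, and $\Omega_{H'}\le n^{C|H'-H|}\Omega_H$.
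\end{enumerate}
\end{lemma}

Put $\nu_k=2\pi k/T$. We call a real sequence a \emph{periodic filter of the noise} if
\[
x_t=\sum_{k=0}^{T-1}e^{i\nu_kt}\sum_{j\ge0}\alpha_{k,j}\e_{t-j}
\]
with geometrically decreasing coefficients. Its \emph{symbols} are $\alpha_k(\lambda)=\sum_j\alpha_{k,j}e^{-ij\lambda}$.

\begin{lemma}\label{quad}
Let $x$ and $z$ be periodic filters of the noise with symbols $\alpha_k$ and $\beta_k$. Put $F(g)=\sum_k\int\alpha_k\bar\beta_kf\,g(\cdot+\nu_k)\,d\mu$. Then, in $L^1(\PP)$,
\[
n^{-1}x^\top\Omega^{-1}z\to F(1/f),\qquad n^{-1}x^\top\Omega^{-1}\dot\Omega\,\Omega^{-1}z\to F(h/f).
\]
Moreover $n^{-1}\tr K^j\to\int h^jd\mu$ for $j=1,2$.
\end{lemma}

\subsection{The Regressors as Functions of the Noise}\label{lim}
In each case we define a rate matrix $A_n=\diag(D_n,n^{-1/2},n^{-1/2})$, a limiting score $\Delta$ and a limiting information $J$. Local parameters are written $w=(v,v_H,v_\sigma)$ with $v\in\R^{pT}$.

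\textbf{Case (S).} For the periodically stationary solution of \eqref{model}, $Rv/\sigma$ is a periodic filter of the noise with no term of lag zero. Let $\alpha_k^v$ be its symbols, which are linear in $v$. Define the symmetric matrix $\mathcal I(\theta)$ by
\begin{equation}\label{info}
w^\top\mathcal I(\theta)w=\frac12\int\Big(2\operatorname{Re}\alpha_0^v+v_Hh+\frac{2v_\sigma}\sigma\Big)^2d\mu+\sum_{k=1}^{T-1}\int|\alpha_k^v(\lambda)|^2\frac{f(\lambda)}{f(\lambda+\nu_k)}\,d\mu .
\end{equation}
Put $D_n=n^{-1/2}I$, $J=\mathcal I(\theta)$ and $\Delta\sim\mathcal N(0,J)$.

\medskip
In the other two cases, let $\mathcal I_0$ be the $2\times2$ matrix of the form $\frac12\int(v_Hh+2v_\sigma/\sigma)^2d\mu$. It is the Fisher information of the directly observed noise $\sigma\e$. We put
\[
\Delta=(\Delta_\phi,\Delta_0),\qquad J=\diag(J_\phi,\mathcal I_0),
\]
where $\Delta_0\sim\mathcal N(0,\mathcal I_0)$ is independent of the pair $(\Delta_\phi,J_\phi)$ defined below. Let $c_0=1$ and $c_t=\phi(t)c_{t-1}$ for $t\in\mathbb Z$, so that $c_{t+T}=\rho c_t$. Then
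\[
X_t=c_tS_t,\qquad S_t=X_0+\sigma\sum_{s=1}^t\e_s/c_s .
\]

\textbf{Case (E).} Here $S_t$ converges in $L^2$ to a nondegenerate Gaussian variable $S_\infty$. Let $e_u=(c_{t-1-n}\one\{t\equiv u\})_{1\le t\le n}$. We will show that $(e_u^\top\Omega^{-1}e_{u'})_{u,u'\le T}$ increases with $N$ to a positive definite matrix $\Gamma_\theta$. With $\Xi$ standard normal in $\R^T$ and independent of $S_\infty$, put
\[
D_n=\rho^{-N}I,\qquad \Delta_\phi=\sigma^{-1}S_\infty\Gamma_\theta^{1/2}\Xi,\qquad J_\phi=\sigma^{-2}S_\infty^2\Gamma_\theta .
\]

\textbf{Case (U).} The real sequences with $b_{t+T}=\rho b_t$ form a space of dimension $T$, with inner product $T^{-1}\sum_{t=1}^Tb_t\tilde b_t$. Consider the sequences $1$, $(-1)^t$, $\sqrt2\cos\omega t$ and $\sqrt2\sin\omega t$ with $0<\omega<\pi$. Those whose frequency satisfies $e^{i\omega T}=\rho$ form an orthonormal basis $b^1,\dots,b^T$. Let $\omega_j\in[0,\pi]$ be the frequency of $b^j$. The frequency zero occurs once if $\rho=1$, and not at all if $\rho=-1$. Define $\gamma_j$, $H_j$ and $\kappa$ by
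\[
\frac1{c_t}=\sum_j\gamma_jb^j_t,\qquad H_j=\begin{cases}H,&\omega_j=0,\\ 1/2,&\omega_j\ne0,\end{cases}\qquad \kappa=\max\{H_j:\gamma_j\ne0\}.
\]
The vector $d_j=(b_u^j/c_{u-1})_{u\le T}$ satisfies $(Rd_j)_t=b_t^jS_{t-1}$. Let $D_n$ have columns $n^{-(\kappa+1-H_j)}d_j$.

We use the Molchan--Golosov representation $B^H_t=\int_0^tk_H(t,s)\,dW_s$ of fractional Brownian motion. In it, $B^H$ and the Brownian motion $W$ span the same Gaussian space on each interval $[0,t]$; see \cite{NVV}. Put $k_j=k_H$ if $\omega_j=0$, and $k_j\equiv f(\omega_j)^{1/2}$ otherwise. Let $\mathcal K_jg$ be the solution in $L^2[0,1]$, unique when it exists, of
\begin{equation}\label{volt}
\int_0^tk_j(t,s)(\mathcal K_jg)(s)\,ds=\int_0^tg(s)\,ds,\qquad 0\le t\le1 .
\end{equation}
If $g$ vanishes on $[0,t]$, so does $\mathcal K_jg$. For $\omega_j\ne0$ we simply have $\mathcal K_jg=f(\omega_j)^{-1/2}g$. With independent Brownian motions $W_1,\dots,W_T$, put
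\[
V_j(t)=\int_0^tk_j(t,s)\,dW_j(s),\qquad Y=\sum_{j:H_j=\kappa}\gamma_jV_j,\qquad Q_j=\mathcal K_jY .
\]
We will show that $Q_j$ exists and is adapted. Finally,
\[
\Delta_\phi=\Big(\int_0^1Q_j\,dW_j\Big)_{j\le T},\qquad J_\phi=\diag\Big(\int_0^1Q_j^2\,dt\Big)_{j\le T}.
\]

\section{Initial Estimators of PFAR Models}
\subsection{The GLSE and a Grid Estimator for the Hurst Index}
For a given $H'$, the likelihood \eqref{lik} is maximized at $\theta_n(H')=(\phi_n(H'),H',\sigma_n(H'))$, where
\[
\phi_n(H')=(R^\top\Omega_{H'}^{-1}R)^{-1}R^\top\Omega_{H'}^{-1}X,\qquad \sigma_n^2(H')=n^{-1}|X-R\phi_n(H')|_{H'}^2 .
\]
Among the points $H'\in n^{-1/3}\mathbb Z\cap[H_-,H_+]$ with $\theta_n(H')\in\Theta$, let $\hat H_n$ maximize $l_n(\theta_n(H'))$. This takes $O(n^{1/3})$ GLSE fits and does not involve $A_n$. Here and below, an estimator is given an arbitrary value when its definition fails. The proofs show that the probability of this tends to zero.

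\subsection{Asymptotic Results of Initial Estimator}
Put $\Lambda_n(w)=l_n(\theta+A_nw)-l_n(\theta)$, $\Delta_n=\nabla\Lambda_n(0)$ and $J_n=-\nabla^2\Lambda_n(0)$. Assumptions $\mathcal A_0$--$\mathcal A_2$ are in force. The first two statements describe the likelihood near $\theta$.

\begin{proposition}\label{score}
We have $(\Delta_n,J_n)\law(\Delta,J)$, and $J$ is almost surely positive definite.
\end{proposition}

\begin{lemma}\label{third}
We have $\sup_{|w|\le n^{1/4}}\|\nabla^3\Lambda_n(w)\|=O_\PP(n^{-1/2}\log^3n)$.
\end{lemma}

The next lemma is global. It shows that no choice of coefficients, stable or not, can compensate for a wrong Hurst index.

\begin{lemma}\label{hell}
There are $c,C>0$ such that, for all $\theta'\in\Theta$,
\[
\E_\theta\exp\{\tfrac12(l_n(\theta')-l_n(\theta))\}\le C\exp\{-cn(H'-H)^2\}.
\]
\end{lemma}

\begin{theorem}\label{init}
(a) We have $\PP(|\hat H_n-H|\ge n^{-3/10})\to0$. The same holds for the $H$-component of a maximizer of $l_n$ over $\Theta$.

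(b) If an estimator satisfies $\check H_n-H=O_\PP(n^{-\delta})$ with $\frac14<\delta\le\frac12$, then
\[
A_n^{-1}(\theta_n(\check H_n)-\theta)=O_\PP(n^{1/2-\delta}\log n).
\]
\end{theorem}

\section{One-Step Estimator of PFAR Models}
\subsection{Construction of One-Step Estimator}
Starting from $\hat\theta_n=\theta_n(\hat H_n)$, define
\begin{equation}\label{os}
\tilde\theta_n=(\tilde\phi_n,\tilde H_n,\tilde\sigma_n)=\hat\theta_n+\hat{\mathcal J}_n^{-1}\nabla l_n(\hat\theta_n),\qquad \hat{\mathcal J}_n=-\nabla^2l_n(\hat\theta_n).
\end{equation}
We use the observed information because the limiting information is random in (U) and (E). A Newton step commutes with linear changes of coordinates, so \eqref{os} adjusts itself to the unknown rates and directions.

\subsection{Asymptotic Results of One-Step Estimator}
Efficiency is meant in the sense of the convolution theorem \cite{Haj,Jeg}, which we recall. Suppose that the log-likelihood ratios equal $w^\top\Delta_n-\frac12w^\top J_nw+o_\PP(1)$ for bounded $w$. Suppose also that $(\Delta_n,J_n)\law(\Delta,J)$, with $J>0$ and $\Delta\sim\mathcal N(0,J)$ given $J$. The model is then called locally asymptotically mixed normal (LAMN), or normal (LAN) if $J$ is constant. Given $J$, the limit law of any regular estimator is $\mathcal N(0,J^{-1})$ convolved with another law. An estimator with the expansion \eqref{exp} below is regular and has no second factor. It is called efficient.

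\begin{theorem}\label{main}
Let $T\ge1$ and assume $\mathcal A_0$--$\mathcal A_2$. Then
\begin{equation}\label{exp}
A_n^{-1}(\tilde\theta_n-\theta)=J_n^{-1}\Delta_n+o_\PP(1)\law J^{-1}\Delta .
\end{equation}
The same expansion holds for the maximum likelihood estimator over $\Theta$. It also holds if $\hat H_n$ is replaced by any estimator with error $O_\PP(n^{-\delta})$, $\delta>\frac14$. In the three cases we obtain the following.
\begin{enumerate}
\item[(S)] The model is LAN, $\tilde\theta_n$ is efficient, and $\sqrt n(\tilde\theta_n-\theta)\law\mathcal N(0,\mathcal I(\theta)^{-1})$.
\item[(E)] The model is LAMN, $\tilde\theta_n$ is efficient, and $\rho^N(\tilde\phi_n-\phi)\law\sigma S_\infty^{-1}\Gamma_\theta^{-1/2}\Xi$.
\item[(U)] Write $\tilde\phi_n-\phi=\sum_j\tau_{n,j}d_j$. Then, jointly in $j$,
\[
n^{\kappa+1-H_j}\tau_{n,j}\law\frac{\int_0^1Q_j\,dW_j}{\int_0^1Q_j^2\,dt}.
\]
\end{enumerate}
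In both (U) and (E), $\sqrt n(\tilde H_n-H,\tilde\sigma_n-\sigma)\law\mathcal N(0,\mathcal I_0^{-1})$, independently of the limit for the coefficients. This is the efficiency bound when $\phi$ is known. Moreover $D_n^{-1}(\tilde\phi_n-\phi_n(H))=o_\PP(1)$ in these two cases, where $\phi_n(H)$ is the maximum likelihood estimator when $(H,\sigma)$ is known.
\end{theorem}

\begin{corollary}\label{ci}
In all three cases, $(\tilde H_n-H)/\{(\hat{\mathcal J}_n^{-1})_{HH}\}^{1/2}\law\mathcal N(0,1)$. In (S) and (E), $(\tilde\theta_n-\theta)^\top\hat{\mathcal J}_n(\tilde\theta_n-\theta)\law\chi^2_{pT+2}$.
\end{corollary}

For $p=1$, one confidence interval for $H$ is therefore asymptotically valid at every value of the coefficients. No unit root test is needed beforehand.

\begin{theorem}\label{stat}
Assume $\mathcal A_0$ and (S), and let $X$ be the periodically stationary solution of \eqref{model}. The exact model for $(X_{1-p},\dots,X_n)$ is LAN with information $\mathcal I(\theta)$. The estimator \eqref{os} is efficient, and $\sqrt n(\tilde\theta_n-\theta)\law\mathcal N(0,\mathcal I(\theta)^{-1})$.
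\end{theorem}

\begin{remark}
If $\rho=1$, the coefficient $\gamma_j$ at frequency zero is $\bar\gamma$. For $H>\frac12$, we have $\kappa=H$ exactly when $\bar\gamma\ne0$. For $H<\frac12$, we have $\kappa=H$ exactly when $1/c_t$ is constant, that is, $\phi\equiv1$. In all other cases $\kappa=\frac12$. This gives Table \ref{tab}.
\end{remark}

\section{Comparison with the Method of Cycle Sums}
Take $p=1$, $T=2$, $\sigma=1$, $|\rho|<1$ and the periodically stationary solution. With $z=e^{-i\lambda}$, the symbols in \eqref{info} are
\[
\alpha_k^v=\frac{v_2(z+\phi(1)z^2)+(-1)^kv_1(z+\phi(2)z^2)}{2(1-\rho z^2)},\qquad k=0,1.
\]
The sum $Z_k=X_{2k}+X_{2k+1}$ is the value at time $2k+1$ of the noise filtered by
\[
\Psi(z)=\frac{1+(1+\phi(1))z+\phi(2)z^2}{1-\rho z^2}.
\]
Keeping every second value folds the spectrum, so the spectral density of $(Z_k)$ is
\begin{equation}\label{alias}
\tfrac12|\Psi(e^{-i\lambda/2})|^2f(\lambda/2)+\tfrac12|\Psi(-e^{-i\lambda/2})|^2f(\lambda/2+\pi).
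\end{equation}
The expression $|\Psi(e^{-i\lambda})|^2f(\lambda)$ in \cite[Proposition 3.3]{CS} is the density before folding. The difference matters, because $\Psi(-1)=(\phi(2)-\phi(1))/(1-\rho)$. If $H<\frac12$ and $\phi(1)\ne\phi(2)$, then \eqref{alias} is continuous and positive at zero. The power law on which log-periodogram regression relies is then absent. This is one reason for our different initial estimator.

By Theorem \ref{stat}, no regular estimator based on $(Z_k)$ improves on $\tilde\theta_n$. The gap can be large. At $H=\frac12$, \eqref{alias} equals
\[
\frac{1+(1+\phi(1))^2+\phi(2)^2+2\phi(2)\cos\lambda}{|1-\rho e^{-i\lambda}|^2}.
\]
At $\phi=0$, its logarithmic derivatives in $\phi(1)$ and $\phi(2)$ are $1$ and $\cos\lambda$. The information on $\phi$ per cycle is thus $\diag(\frac12,\frac14)$ for the sums. By \eqref{info}, it is the identity matrix for the whole sample.

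\section{Conclusions}
One Newton step on the likelihood of the whole sample is equivalent to maximum likelihood for every PFAR(1) model and every stable PFAR($p$) model. It is efficient in the stable and explosive cases. At a unit root it loses nothing from the unknown $H$ and $\sigma$, and we claim no further optimality for the coefficients there. The results are pointwise in $\theta$. Uniformity near $|\rho|=1$, and unstable models of order $p\ge2$, are not treated.

\section*{Appendices}
Appendix 1 proves the matrix estimates, Appendix 2 the results of Section 3, and Appendix 3 those of Section 4. We use two standard facts about a square matrix $M$. First, $\xi^\top M\xi$ has mean $\tr M$ and variance at most $2\|M\|_F^2$. Second, if $\|M_n\|\to0$ and the variance of $\xi^\top M_n\xi$ converges, then $\xi^\top M_n\xi-\tr M_n$ is asymptotically normal. For the latter, diagonalize the symmetric part and apply Lyapunov's theorem.

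\section*{Appendix 1. Proof of the Properties of $\Omega_H$}
Let $\|g\|_f^2=\int|g|^2f\,d\mu$, with inner product $\langle\cdot,\cdot\rangle_f$. Let $\Pi$ be the orthogonal projection of $L^2(f\,d\mu)$ onto $\mathcal P_n=\{\hat y:y\in\mathbb C^n\}$. Note that $y^*\Omega y=\|\hat y\|_f^2$.

\subsection*{A.1. Proof of Lemma \ref{mat}}
(i) We may assume that the integral is finite. For every $y$ we have $\langle g/f,\hat y\rangle_f=y^*x=\langle\widehat{\Omega^{-1}x},\hat y\rangle_f$. Therefore
\begin{equation}\label{proj}
x^\sharp:=\widehat{\Omega^{-1}x}=\Pi(g/f),\qquad |x|_H=\|x^\sharp\|_f\le\|g/f\|_f .
\end{equation}
For the last assertion take $g=\hat x$ and use the integrability of $1/f$.

(ii) Split $\int|\hat x|^2f^{\pm1}d\mu$ at $|\lambda|=1/n$. Use $|\hat x|^2\le n|x|^2$ on the inner part and Parseval's identity on the outer part. Then apply (i).

(iii) We have $|y_t|\le\int|\hat y|d\mu\le C\|\hat y\|_f$, so $\sup|\hat y|\le Cn\|\hat y\|_f$. Fix $a$ so large that $\int_{|\lambda|\le n^{-a}}|\partial_H^jf|d\mu\le Cn^{-2}$. For $|\lambda|>n^{-a}$, \eqref{fb} gives $|\partial^j_Hf|\le Cf\log^jn$. Hence $|y^\top(\partial_H^j\Omega)y|\le C\log^jn\;y^\top\Omega y$. Integrating $\partial_H\log(y^\top\Omega_Hy)$ gives the second assertion. \qed

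\subsection*{A.2. Proof of Lemma \ref{quad}}
\textbf{(1) A periodogram bound.} Put $G=1+\sum_kf(\cdot-\nu_k)$. For every interval $I$ of integers,
\begin{equation}\label{per}
\E\Big|\sum_{t\in I}x_te^{-it\lambda}\Big|^2\le C|I|\,G(\lambda).
\end{equation}
Indeed, $x$ is a sum of $T$ modulated stationary sequences with densities at most $Cf$. So it suffices to bound the Fej\'er means of $f$ by $C(1+f)$. This is clear for $H\le\frac12$. For $H>\frac12$, split the convolution at $|s|=|\lambda|/2$. Outside, $f(s)\le Cf(\lambda)$. Inside, the kernel at $\lambda-s$ is at most $C/|\lambda|$, and the integral of $f$ is at most $C|\lambda|f(\lambda)$. This proves \eqref{per}.

The singularities of $G/f$ lie at the points $\nu_k$ and have order at most $|2H-1|<1$. Hence $(1+h^2)^2G/f$ is integrable, and its integral over $|\lambda|\le\tau$ is $O(\tau^c)$.

\textbf{(2) Polynomial approximation.} Let $\psi\in\{1,h\}$. We construct a random $p_\psi\in\mathcal P_n$ with
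\begin{equation}\label{app}
\E\int(1+h^2)\,|\psi\hat x/f-p_\psi|^2f\,d\mu=O(n^{1-c}).
\end{equation}
Put $m=\lfloor\sqrt n\rfloor$ and $\tau=n^{-1/10}$. Let $\chi$ equal $0$ for $|\lambda|\le\tau$, equal $1$ for $|\lambda|\ge2\tau$, and be linear in between. By \eqref{fb}, $\psi\chi/(f|1-e^{i\lambda}|^2)$ is Lipschitz on the circle with constant $C\tau^{-4}$. By Jackson's theorem, a trigonometric polynomial $q_0$ of degree less than $m$ approximates it uniformly within $C\tau^{-4}/m\le C\tau$. Thus $q=|1-e^{i\lambda}|^2q_0$ has degree at most $m$, and
\[
|\psi/f-q|\le|\psi|f^{-1}\one\{|\lambda|\le2\tau\}+C\tau\lambda^2 .
\]
Let $x^\circ$ be the restriction of $x$ to $(m,n-m]$, and put $p_\psi=q\widehat{x^\circ}\in\mathcal P_n$. Then
\[
\psi\hat x/f-p_\psi=(\psi/f)(\hat x-\widehat{x^\circ})+(\psi/f-q)\widehat{x^\circ}.
\]
By \eqref{per}, the first term contributes $O(m)$ to \eqref{app}. The second contributes $O(n\tau^c+n\tau^2)$, because $(1+h^2)\lambda^4fG$ is integrable. This proves \eqref{app}.

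\textbf{(3) Removal of the projection.} We have $x^\sharp-p_1=\Pi(\hat x/f-p_1)$, so $\E\|x^\sharp-p_1\|_f^2=O(n^{1-c})$. The argument for Lemma \ref{mat}(iii) gives $\|hg\|_f\le C\log n\,\|g\|_f$ for $g\in\mathcal P_n$. Together with \eqref{app}, this yields
\[
\E\int(1+h^2)|x^\sharp-\hat x/f|^2f\,d\mu=o(n).
\]
With \eqref{app} for $\psi=h$, we also get $\E\|\Pi(hx^\sharp)-h\hat x/f\|_f^2=o(n)$. By \eqref{proj},
\[
x^\top\Omega^{-1}z=\langle x^\sharp,z^\sharp\rangle_f,\qquad x^\top\Omega^{-1}\dot\Omega\,\Omega^{-1}z=\langle hx^\sharp,z^\sharp\rangle_f,\qquad |K\xi|^2=\|\Pi(h\e^\sharp)\|_f^2 .
\]
Also $\E\int(1+h^2)|\hat x|^2f^{-1}d\mu=O(n)$ by \eqref{per}. By the Cauchy--Schwarz inequality, the three quantities differ by $o(n)$ in $L^1(\PP)$ from
\[
\int\hat x\bar{\hat z}f^{-1}d\mu,\qquad\int\hat x\bar{\hat z}hf^{-1}d\mu,\qquad\int|\hat\e|^2h^2f^{-1}d\mu .
\]

\textbf{(4) The limit.} If $g$ is a trigonometric polynomial, then $n^{-1}\int\hat x\bar{\hat z}g\,d\mu\to F(g)$ in $L^1(\PP)$. This is the ergodic theorem for the shift by $T$, which applies since fGn is mixing. By \eqref{per}, both sides have $L^1(\PP)$ norm at most $C\int|g|G\,d\mu$. By density, the convergence extends to all $g\in L^1(G\,d\mu)$, and so to $1/f$, $h/f$ and $h^2/f$. Finally, $\tr K=\E\,\xi^\top K\xi$ and $\tr K^2=\E|K\xi|^2$, so the trace limits follow by taking $x=z=\e$. \qed

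\section*{Appendix 2. Proof of the Main Results for Initial Estimator}
Put $\bar R=RD_n/\sigma$. If $\theta'=\theta+A_nw$, then $X-R\phi'=\sigma(\e-\bar Rv)$.

\subsection*{B.1. Proof of Proposition \ref{score}: the Stable Case}
We begin with formulas valid in all cases. Let $y=\bar Rv$ and $M=\frac12v_HK+(v_\sigma/\sigma)I$. Differentiating \eqref{lik} gives
\begin{align}
w^\top\Delta_n&=y^\top\Omega^{-1}\e+n^{-1/2}(\xi^\top M\xi-\tr M),\label{sc}\\
w^\top J_nw&=|y|_H^2+4n^{-1/2}(\Omega^{-1/2}y)^\top M\xi+2n^{-1}\tr M^2+o_{L^2}(1).\label{he}
\end{align}
The remainder is $n^{-1}$ times a centered quadratic form in $\xi$, whose matrix has norm $O(\log^2n)$ by Lemma \ref{mat}(iii). Lemmas \ref{mat} and \ref{quad} give
\begin{equation}\label{M}
\|M\|=O(\log n),\qquad 2n^{-1}\tr M^2\to\tfrac12\int(v_Hh+2v_\sigma/\sigma)^2d\mu .
\end{equation}

Now assume (S). The sequence $\sqrt n\,y$ differs from the periodic filter with symbols $\alpha_k^v$ by terms that decrease geometrically in $L^2$. By Lemma \ref{mat}(i), the $|\cdot|_H$ norm of this difference is bounded in $L^2$. Lemma \ref{quad} then shows that \eqref{he} converges in $L^1$ to
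\[
\sum_{k=0}^{T-1}\int|\alpha_k^v|^2\frac f{f(\cdot+\nu_k)}d\mu+2\int\operatorname{Re}\alpha_0^v\,\Big(v_Hh+\frac{2v_\sigma}\sigma\Big)d\mu+\frac12\int\Big(v_Hh+\frac{2v_\sigma}\sigma\Big)^2d\mu .
\]
Only positive lags occur in $\alpha^v_0$, so $\int\alpha_0^vd\mu=\int(\alpha_0^v)^2d\mu=0$. Hence $\int|\alpha_0^v|^2d\mu=2\int(\operatorname{Re}\alpha_0^v)^2d\mu$, and the limit is \eqref{info}. By the information identity, $\Var(w^\top\Delta_n)=\E\,w^\top J_nw$ has the same limit.

Next write $y=n^{-1/2}(L\e+r)$. Here $r$ is deterministic with $|r|_H=O(1)$. The matrix $L$ is strictly lower triangular, and its entries decrease geometrically away from the diagonal, so $\|L\|\le C$. The matrix $\Omega^{-1/2}L\Omega^{1/2}$ has trace zero, and Lemma \ref{mat}(ii) gives
\begin{equation}\label{op}
\|\Omega^{-1/2}L\Omega^{1/2}\|\le Cn^{|H-1/2|}=o(\sqrt n).
\end{equation}
So, up to $o_{L^2}(1)$, \eqref{sc} is a centered quadratic form whose matrix tends to zero in norm. It is asymptotically normal, and the Cram\'er--Wold device gives $\Delta_n\law\Delta$.

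Suppose that \eqref{info} vanishes. Then $\alpha_k^v=0$ for $k\ge1$, and $2\operatorname{Re}\alpha_0^v+v_Hh+2v_\sigma/\sigma=0$. Since $h$ is unbounded, $v_H=0$. Integrating gives $v_\sigma=0$, and then $\alpha_0^v=0$. Thus $\sum_iv_i(t)X_{t-i}=0$ for all $t$ for the periodically stationary solution. Each $X_s$ contains $\sigma\e_s$ and no later noise term, so $v=0$. \qed

\subsection*{B.2. Proof of Proposition \ref{score}: a Reduction and the Explosive Case}
The matrix $\mathcal I_0$ is positive definite because $h$ is not constant. In (E) and (U), we will approximate each column $y$ of $\bar R$ by sums $y^{(m)}=\sum_lZ_le_l$. The number of terms depends only on $m$. The vectors $e_l$ are deterministic with $|e_l|_H=O(1)$. The variables $Z_l$ are affine in $\e$ and bounded in $L^2$. We will prove
\begin{equation}\label{red}
\lim_{m\to\infty}\limsup_{n\to\infty}\Big(\E|y-y^{(m)}|_H^2+\E\big|(y-y^{(m)})^\top\Omega^{-1}\e\big|\Big)=0 .
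\end{equation}
This has two consequences.

First, the cross term in \eqref{he} is $o_\PP(1)$. The part from $y^{(m)}$ vanishes because each $(\Omega^{-1/2}e_l)^\top M\xi$ has variance $O(\log^2n)$. The rest is at most $4|y-y^{(m)}|_H\,n^{-1/2}|M\xi|$, and $\E|M\xi|^2=O(n)$.

Second, the last term of \eqref{sc} is asymptotically normal by \eqref{M}, and it is asymptotically independent of the variables $Z_l$ and $e_l^\top\Omega^{-1}\e$. Indeed, these variables are functions of the projection of $\xi$ on a deterministic subspace of bounded dimension. Subtracting this projection from $\xi$ makes that term independent of them, and changes it by $O_\PP(n^{-1/2}\log n)$.

It therefore suffices to prove \eqref{red} and to find the limit in law, as $n\to\infty$ and then $m\to\infty$, of the scores $y^{(m)\top}\Omega^{-1}\e$ and of the Gram matrix of the $y^{(m)}$.

Assume (E). For $e=\sum_uv_ue_u$ we have $|e|_H^2=\sup_x(2x^\top e-x^\top\Omega x)$. After shifting time by $n$, $e$ is the restriction to $(-n,0]$ of a fixed summable sequence. The supremum is then over $x$ supported in $(-n,0]$. Hence it increases with $N$. It is bounded by Lemma \ref{mat}(i), and it is positive for $N=1$ and $v\ne0$. So $\Gamma_\theta$ exists and is positive definite.

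The $u$-th column of $\bar R$ has entries $e_u(t)S_{t-1}/\sigma$. Approximate it by $(S_n/\sigma)e_u$ for every $m$. Each entry of the error has $L^2$ norm at most $C|c_{t-1-n}|\sum_{s\ge t}|c_s|^{-1}\le C|\rho|^{-N}$. With Lemma \ref{mat}(i) and $\E|\xi|^2=n$, this gives \eqref{red}. Finally,
\[
\Cov(S_n,e_u^\top\Omega^{-1}\e)=\sigma\sum_{t\le n}e_u(t)/c_t=O(n|\rho|^{-N}).
\]
Thus the Gaussian vector $(S_n,(e_u^\top\Omega^{-1}\e)_u)$ converges in law to $(S_\infty,\Gamma_\theta^{1/2}\Xi)$ with independent components. This gives the stated pair $(\Delta_\phi,J_\phi)$. \qed

\subsection*{B.3. Proof of Proposition \ref{score}: the Unit Root Case}
\textbf{(1) Linear statistics.} For $I=(s,s']\subset[0,1]$, let $x^{j,I}_t=b_t^j\one\{t/n\in I\}$, and put
\[
V_{n,j}(I)=n^{-H_j}(x^{j,I})^\top\e,\qquad U_{n,j}(I)=n^{H_j-1}(x^{j,I})^\top\Omega^{-1}\e .
\]
We claim that, jointly over $j$ and finitely many $I$,
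\begin{equation}\label{lin}
(V_{n,j}(I),U_{n,j}(I))\law\Big(V_j(s')-V_j(s),\ \int_0^1\mathcal K_j\one_I\,dW_j\Big).
\end{equation}
All variables are centered Gaussian, so we check the covariances. By orthonormality and periodicity,
\begin{equation}\label{UV}
\Cov(U_{n,j}(I),V_{n,k}(\tilde I))=n^{H_j-H_k-1}\big(\delta_{jk}n|I\cap\tilde I|+O(1)\big)\to\delta_{jk}|I\cap\tilde I|.
\end{equation}
By \eqref{volt}, this is the covariance of the limits.

Let $\omega_j\ne0$ and $x=x^{j,I}$. Then $\int|\hat x|^2d\mu\le Cn$, and $\hat x$ is bounded uniformly in $n$ outside any neighbourhood of $\pm\omega_j$. The function $f$ is continuous and positive at $\pm\omega_j$, and $f$ and $1/f$ are integrable. Hence $\Var V_{n,j}(I)=O(1)$ and, by \eqref{proj},
\[
\E\Big(U_{n,j}(I)-\frac{V_{n,j}(I)}{f(\omega_j)}\Big)^2\le\frac1n\int|\hat x|^2\Big(\frac1f-\frac1{f(\omega_j)}\Big)^2f\,d\mu\to0 .
\]
The limits in \eqref{lin} satisfy this linear relation exactly. So every covariance involving a nonzero frequency reduces to \eqref{UV}, once we know that the variances at frequency zero are bounded.

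Let $\omega_j=0$. By self-similarity we may write $\e_t=n^H(B^H_{t/n}-B^H_{(t-1)/n})$. This settles the covariances of the $V_{n,j}$. Put $x_t=n|I\cap((t-1)/n,t/n]|$ and $\zeta_n=n^{H-1}x^\top\Omega^{-1}\e$. The vectors $x$ and $x^{j,I}$ differ in at most two entries, so $\zeta_n-U_{n,j}(I)\to0$ in $L^2$. Since $|\hat x|\le C\min(n,|\lambda|^{-1})$, Lemma \ref{mat}(i) gives $\Var\zeta_n\le C$. Also
\[
\Cov(\zeta_n,B^H_{t/n})=|I\cap[0,t/n]|,\qquad 1\le t\le n .
\]
Take a weak limit point $\zeta$ in the Gaussian space of $B^H$. It satisfies $\Cov(\zeta,B_s^H)=|I\cap[0,s]|$ for all $s$. Thus $\mathcal K_j\one_I$ exists and $\zeta=\int\mathcal K_j\one_I\,dW$. Moreover, $\zeta_n$ is the projection of $\zeta$ on the span of the $B^H_{t/n}$. Since $B^H$ is continuous in $L^2$, we get $\zeta_n\to\zeta$ in $L^2$. This proves \eqref{lin}.

\textbf{(2) Step approximation.} The variance bound in (1), applied to any interval of integers, shows that $\sum_{s<i\le t}b^j_i\e_i$ has variance at most $C(t-s)^{2H_j}$. Hence
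\begin{equation}\label{inc}
\E(S_t-S_s)^2\le C|t-s|^{2\kappa}.
\end{equation}
The $j$-th column of $\bar R$ is $y_j(t)=n^{H_j-1}b_t^jS_{t-1}/(\sigma n^\kappa)$. Let $t_l=\lfloor nl/m\rfloor$ and $I_l=(l/m,(l+1)/m]$. Define
\[
y_j^{(m)}=\sum_{l=0}^{m-1}\frac{S_{t_l}}{\sigma n^\kappa}\,n^{H_j-1}x^{j,I_l}.
\]
Then $y_j-y_j^{(m)}=n^{H_j-1}b^j\eta$. Here $\eta_t=(S_{t-1}-S_{t_l})/(\sigma n^\kappa)$ for $t_l<t\le t_{l+1}$, and $\eta_t=0$ outside $[1,n]$. In the rest of this step, $C$ does not depend on $m$. By \eqref{inc}, $\E\eta_t^2\le Cm^{-2\kappa}$. With $\beta=\min(\kappa,\frac12)$, we also have
\begin{equation}\label{mod}
\sum_t\E(\eta_{t+k}-\eta_t)^2\le Cn(k/n)^{2\beta},\qquad1\le k\le n .
\end{equation}
For $k\ge n/m$, this follows from the bound on $\E\eta_t^2$. For $k<n/m$, use \eqref{inc} for pairs in the same block. At most $(m+1)k$ other pairs contribute. Their total is at most $Cn(mk/n)m^{-2\kappa}\le Cn(mk/n)^{2\beta}m^{-2\beta}$, which proves \eqref{mod}.

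For $i\ge0$, let $F_i=\{\lambda\in[-\pi,\pi]:2^i\le n|\lambda|\le2^{i+1}\}$. If $F_i$ is nonempty, take $k=\lceil n2^{-i}\rceil\le(1+\pi)n2^{-i}$. On $F_i$ we have $1\le k|\lambda|\le2+\pi$, so $|\sin(k\lambda/2)|\ge c$. Parseval's identity and \eqref{mod} give
\[
\int_{F_i}\E|\hat\eta|^2d\mu\le Cn\min(m^{-2\kappa},2^{-2\beta i}).
\]

Suppose that $\omega_j=0$. For $|\lambda|\le1/n$ use $\E|\hat\eta|^2\le Cn^2m^{-2\kappa}$. Lemma \ref{mat}(i) then yields
\[
n^{2H-2}\E|\eta|_H^2\le Cm^{-2\kappa}+C\sum_{i\ge0}2^{(2H-1)i}\min(m^{-2\kappa},2^{-2\beta i}).
\]
Since $\kappa\in\{H,\frac12\}$, we have $2\beta>2H-1$. So the right side tends to zero as $m\to\infty$, by dominated convergence.

Suppose that $\omega_j\ne0$. We bound $n^{-1}\int\E|\widehat{b^j\eta}|^2f^{-1}d\mu$. A set on which $1/f$ is bounded contributes at most $Cm^{-2\kappa}$. This leaves only the set $|\lambda|<\omega_j/2$ when $H<\frac12$. There $\widehat{b^j\eta}(\lambda)$ is a combination of $\hat\eta(\lambda\pm\omega_j)$, and $\lambda\pm\omega_j$ stays away from $2\pi\mathbb Z$. For $1\le t\le n+1$ we have $\eta_t-\eta_{t-1}=n^{-\kappa}\e_{t-1}/c_{t-1}$, except at $m+1$ indices. Since $f$ is bounded, summation by parts gives $\E|\hat\eta(\lambda\pm\omega_j)|^2\le C(n^{1-2\kappa}+m^2)$. This is $o(n)$ for fixed $m$, and $1/f$ is integrable.

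We have now treated the first term of \eqref{red}. For the second, note that $y_j-y_j^{(m)}=L\e$ with $L$ strictly lower triangular. Thus $\Omega^{-1/2}L\Omega^{1/2}$ has trace zero, and
\[
\E\big((y_j-y_j^{(m)})^\top\Omega^{-1}\e\big)^2\le2\|\Omega^{-1/2}L\Omega^{1/2}\|_F^2=2\,\E|y_j-y_j^{(m)}|_H^2 .
\]

\textbf{(3) The limit.} We have
\[
\frac{S_{t_l}}{\sigma n^\kappa}=\sum_j\gamma_jn^{H_j-\kappa}V_{n,j}((0,l/m])+o(1),
\]
which converges to $Y(l/m)$ jointly with \eqref{lin}. Put $Y^{(m)}=\sum_lY(l/m)\one_{I_l}$. The Gram matrix of the vectors $n^{H_j-1}x^{j,I_l}$ is the covariance matrix of the $U_{n,j}(I_l)$. Therefore, jointly,
\[
y_j^{(m)\top}\Omega^{-1}\e\law\int_0^1\mathcal K_jY^{(m)}dW_j,\qquad y_j^{(m)\top}\Omega^{-1}y_k^{(m)}\law\delta_{jk}\int_0^1(\mathcal K_jY^{(m)})^2dt .
\]
The first limit is an It\^o integral because $\mathcal K_j\one_{I_l}$ vanishes before time $l/m$. The same argument for two partitions, with Fatou's lemma, gives
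\[
\E\int_0^1(\mathcal K_jY^{(m)}-\mathcal K_jY^{(\tilde m)})^2dt\le\liminf_n\E|y_j^{(m)}-y_j^{(\tilde m)}|_H^2 .
\]
By \eqref{red}, the adapted processes $\mathcal K_jY^{(m)}$ form a Cauchy sequence in $L^2(dt\times d\PP)$. Passing to the limit in \eqref{volt} identifies their limit as $Q_j=\mathcal K_jY$. The It\^o isometry now gives $(\Delta_\phi,J_\phi)$. Almost surely $Y$ is continuous and not identically zero, so $\int_0^1Q_j^2dt>0$ by \eqref{volt}. \qed

\subsection*{B.4. Proof of Lemma \ref{third}}
For $|w|\le n^{1/4}$, the norms $|\cdot|_{H'}$ and $|\cdot|_H$ are uniformly equivalent by Lemma \ref{mat}(iii). By Proposition \ref{score}, the columns of $\bar R$ have norm $O_\PP(1)$. Hence $|\e-\bar Rv|_{H'}=O_\PP(\sqrt n)$ uniformly. Consider the term $(\sigma/\sigma')^2|\e-\bar Rv|_{H'}^2$, which is quadratic in $v$. By Lemma \ref{mat}(iii), a derivative of order $j\le2$ in $v$ and $3-j$ in $(v_H,v_\sigma)$ is
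\[
O_\PP\big(n^{(2-j)/2}(n^{-1/2}\log n)^{3-j}\big)=O_\PP(n^{-1/2}\log^3n).
\]
The third derivatives of the other terms of \eqref{lik} are $O(n\cdot n^{-3/2}\log^3n)$. \qed

\subsection*{B.5. Proof of Lemma \ref{hell}}
The expectation is the Hellinger affinity of the two laws. It can only increase when the data are replaced by a function of them. We may assume $H'\ne H$ and $n$ large. Write $P=P_\phi$ and $P'=P_{\phi'}$, and consider
\[
\mathbf U_k=(1-\mathcal B)P(\mathcal B)P'(\mathcal B)\mathbf X_k,\qquad k_0<k\le N,
\]
with $k_0$ large enough in terms of $p$ and $T$. Under $\theta$, this equals $\sigma(1-\mathcal B)P'(\mathcal B)\operatorname{adj}\Phi_\phi(\mathcal B)\boldsymbol\e_k$. The symmetric formula holds under $\theta'$. Under both laws, $\mathbf U$ is thus a finite moving average of $\e_t-\e_{t-T}$ with bounded coefficients. It is centered and stationary, and its covariances at lag $k$ are $O(k^{-2})$, uniformly in $\theta'\in\Theta$. So its spectral matrices $\mathbf f,\mathbf f'$ and covariance matrices $\Sigma,\Sigma'$ are uniformly bounded in norm.

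The spectral matrix of $(\boldsymbol\e_k)$ has eigenvalues $f_H((\lambda+2\pi k)/T)$, $0\le k<T$. Let $m_H(\lambda)$ be their product. With polynomials evaluated at $z=e^{-i\lambda}$,
\begin{equation}\label{det}
\det\mathbf f=\sigma^{2T}|1-z|^{2T}|P'|^{2T}|P|^{2T-2}m_H ,
\end{equation}
and symmetrically for $\mathbf f'$. In particular $\Sigma$ and $\Sigma'$ are nonsingular.

Let $s_i$ be the eigenvalues of $(\Sigma+\Sigma')^{-1/2}(\Sigma-\Sigma')(\Sigma+\Sigma')^{-1/2}$. The affinity of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is
\[
\prod_i(1-s_i^2)^{1/4}\le\exp(-c\|\Sigma-\Sigma'\|_F^2).
\]
Parseval's identity and the decay of the covariances give
\[
\|\Sigma-\Sigma'\|_F^2\ge(N-k_0)\int\|\mathbf f-\mathbf f'\|_F^2\,d\mu-C .
\]
The determinant is Lipschitz on bounded sets. It therefore remains to prove
\begin{equation}\label{id}
\int_1^2(\det\mathbf f-\det\mathbf f')^2d\lambda\ge c(H'-H)^2 .
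\end{equation}

By \eqref{det}, $\det\mathbf f-\det\mathbf f'=(H'-H)\,a_{\theta'}(q-g_{H'})$, where
\[
a_{\theta'}=\sigma'^{2T}|1-z|^{2T}|PP'|^{2T-2}m_H,\qquad q=\frac{(\sigma/\sigma')^{2T}|P'|^2-|P|^2}{H'-H},\qquad g_{H'}=|P|^2\,\frac{m_{H'}/m_H-1}{H'-H}.
\]
The function $q$ lies in the space $\mathcal C$ of cosine polynomials of degree at most $pT$. Put $g_H=|P|^2\partial_H\log m_H$. Then $a_{\theta'}$ and $g_{H'}$ are continuous functions of $\theta'\in\Theta$ with values in $C[1,2]$. Each $a_{\theta'}$ has only finitely many zeros in $[1,2]$.

No $g_{H'}$ agrees on $[1,2]$ with an element of $\mathcal C$. By analyticity, the two would agree on $(0,\pi)$. As $\lambda\downarrow0$, a nonzero cosine polynomial behaves like an even integer power of $\lambda$; say $|P|^2\asymp\lambda^{2r}$. But $|g_H|\asymp\lambda^{2r}|\log\lambda|$. For $H'\ne H$, we have $|P|^2m_{H'}/m_H\asymp\lambda^{2r+2(H-H')}$ with $0<|H-H'|<1$. Neither is an even integer power.

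It follows that $\|a_{\theta'}(q-g_{H'})\|_{L^2[1,2]}$ has a positive infimum over $\Theta\times\mathcal C$. Otherwise, take a sequence along which it tends to zero and $\theta'$ converges. If $q$ stays bounded along a subsequence, a limit satisfies $q=g_{H'}$, which is impossible. If $\|q\|\to\infty$, a limit $\bar q\ne0$ of $q/\|q\|$ satisfies $a_{\theta'}\bar q=0$, which is also impossible. This proves \eqref{id}. \qed

\subsection*{B.6. Proof of Theorem \ref{init}}
\textbf{(1) Part (b).} Lemma \ref{mat}(iii) gives $\|\Omega^{1/2}\Omega_{\check H_n}^{-1}\Omega^{1/2}-I\|=O_\PP(n^{-\delta}\log n)$. By Proposition \ref{score} and $|\xi|=O_\PP(\sqrt n)$,
\[
\check v:=D_n^{-1}(\phi_n(\check H_n)-\phi)=(\bar R^\top\Omega_{\check H_n}^{-1}\bar R)^{-1}\bar R^\top\Omega_{\check H_n}^{-1}\e=O_\PP(n^{1/2-\delta}\log n).
\]
Also $\sigma_n^2(\check H_n)/\sigma^2=n^{-1}(|\e|_{\check H_n}^2-|\bar R\check v|_{\check H_n}^2)=1+O_\PP(n^{-\delta}\log n)$. This proves (b). In every case $\|A_n\|=O(n^{-1/2})$, so $\theta_n(\check H_n)$ is consistent.

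\textbf{(2) A good grid point.} Let $H^*$ be a grid point nearest to $H$. By (b), $\theta_n(H^*)\in\Theta$ with probability tending to one. Proposition \ref{score} and Lemma \ref{third} give
\[
l_n(\theta_n(H^*))-l_n(\theta)\ge\Lambda_n\big(0,\sqrt n(H^*-H),0\big)=O_\PP(n^{1/3}).
\]
Both assertions of (a) therefore follow from
\begin{equation}\label{far}
\PP\big(\exists\,\theta'\in\Theta:\ |H'-H|\ge n^{-3/10},\ l_n(\theta')-l_n(\theta)\ge-n^{7/20}\big)\to0 .
\end{equation}

\textbf{(3) Proof of \eqref{far}.} The event
\[
E_n=\{|\xi|^2\le2n,\ n^{-1}I\le\bar R^\top\Omega^{-1}\bar R\le nI\}
\]
has probability tending to one. On $E_n$, uniformly in $\theta'=\theta+A_nw\in\Theta$, Lemma \ref{mat}(ii) gives
\[
\Lambda_n(w)\le Cn\log n-cn^{-2}|\e-\bar Rv|_H^2 .
\]
Hence, for large $n$, any $\theta'$ as in \eqref{far} has $|v|\le n^3$. The set $\{w:\theta+A_nw\in\Theta,\ |v|\le n^3\}$ is deterministic and convex, and its diameter is $O(n^3)$. On $E_n$, Lemma \ref{mat} bounds $|\nabla\Lambda_n|$ on this set by $n^{C_1}$, for a constant $C_1$.

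The subset where $|H'-H|\ge n^{-3/10}$ contains a deterministic $n^{-C_1}$-net with at most $n^{C_2}$ points. If $E_n$ and the event in \eqref{far} both occur, some point of the net has $\Lambda_n\ge-n^{7/20}-1$. By Markov's inequality and Lemma \ref{hell}, this has probability at most
\[
Cn^{C_2}\exp\big(\tfrac12n^{7/20}-cn^{2/5}\big),
\]
which tends to zero. \qed

\section*{Appendix 3. Proof of the Main Results for One-Step Estimator}
\subsection*{C.1. Proof of Theorem \ref{main} and Corollary \ref{ci}}
Put $\hat w=A_n^{-1}(\hat\theta_n-\theta)$. By Theorem \ref{init}, $\hat w=O_\PP(n^a)$ for some $0<a<\frac14$. This also holds for any other initial estimator allowed in the theorem. Lemma \ref{third} gives
\[
\nabla\Lambda_n(\hat w)=\Delta_n-J_n\hat w+o_\PP(1),\qquad A_n^\top\hat{\mathcal J}_nA_n=J_n+B_n,\qquad\|B_n\|=O_\PP(n^{a-1/2}\log^3n).
\]
In particular $B_n\hat w=o_\PP(1)$. Since $J_n^{-1}=O_\PP(1)$,
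\begin{align*}
A_n^{-1}(\tilde\theta_n-\theta)&=\hat w+(J_n+B_n)^{-1}\nabla\Lambda_n(\hat w)\\
&=(J_n+B_n)^{-1}\big(\Delta_n+B_n\hat w+o_\PP(1)\big)=J_n^{-1}\Delta_n+o_\PP(1).
\end{align*}
Proposition \ref{score} now gives \eqref{exp}.

Let $\check H_n$ be the $H$-component of the maximum likelihood estimator. By Theorem \ref{init}, $\theta_n(\check H_n)$ is interior to $\Theta$ with probability tending to one. It then equals that estimator, and the gradient vanishes there. The Newton step leaves it unchanged, so it satisfies \eqref{exp}.

The limit laws follow from the definitions in Section \ref{lim}. Lemma \ref{third} gives $\Lambda_n(w)=w^\top\Delta_n-\frac12w^\top J_nw+o_\PP(1)$, uniformly for bounded $w$. In (S) and (E), the law of $\Delta$ given $J$ is $\mathcal N(0,J)$. This proves LAN, LAMN and efficiency. In (U) and (E), taking $v=0$ shows that the model with known $\phi$ is LAN with information $\mathcal I_0$. In these two cases $J$ is block diagonal. So the first block of $J_n^{-1}\Delta_n$ equals
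\[
(\bar R^\top\Omega^{-1}\bar R)^{-1}\bar R^\top\Omega^{-1}\e+o_\PP(1)=D_n^{-1}(\phi_n(H)-\phi)+o_\PP(1).
\]

For the corollary, $n(\hat{\mathcal J}_n^{-1})_{HH}$ converges in probability to $(J^{-1})_{HH}$. In every case this is a constant, equal to the variance of the normal limit of $\sqrt n(\tilde H_n-H)$. The Wald statistic converges in law to $\Delta^\top J^{-1}\Delta$, which is $\chi^2_{pT+2}$ in (S) and (E). \qed

\subsection*{C.2. Proof of Theorem \ref{stat}}
\textbf{(1) The estimator.} Let $X^0=(X_{1-p},\dots,X_0)^\top$. Its coefficient matrix on $(\e_{1-p},\dots,\e_0)$ is triangular, with $\sigma$ on the diagonal. For any summable sequence $\beta$ and any $s$, the Cauchy--Schwarz inequality gives
\[
\Var\Big(\sum_t\beta_t\e_t\Big)\ge\frac{\beta_s^2}{\int f^{-1}d\mu}.
\]
Hence $\Var(X^0\mid\e_1,\dots,\e_n)\ge cI$ for all $n$. So the canonical correlations $r_{n,1},\dots,r_{n,p}$ between $X^0$ and $\e$ stay away from one.

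Let $\PP_n$ be the law of $(X^0,\e)$, and $\mathbb Q_n$ the product of its marginals. Then $\int(d\PP_n/d\mathbb Q_n)^2d\mathbb Q_n=\prod_i(1-r_{n,i}^2)^{-1}$ is bounded. Thus convergence to zero in probability passes from $\mathbb Q_n$ to $\PP_n$. Under $\mathbb Q_n$, the previous results apply conditionally on $X^0$. Consequently, under $\PP_n$ and for bounded $w$,
\[
\sqrt n(\tilde\theta_n-\theta)=\mathcal I(\theta)^{-1}\Delta_n+o_\PP(1),\qquad\Lambda_n(w)=w^\top\Delta_n-\tfrac12w^\top\mathcal I(\theta)w+o_\PP(1).
\]
As in B.1, $\bar Rv=n^{-1/2}(L\e+r)$. Now $r=\sum_iX^0_ir^i$, with deterministic vectors satisfying $|r^i|_H=O(1)$. So $\Delta_n$ differs by $O_\PP(n^{-1/2})$ from its value for zero initial data, and $\Delta_n\law\mathcal N(0,\mathcal I(\theta))$.

\textbf{(2) The exact likelihood.} The exact log-likelihood at $\theta'$ is $l_n(\theta')$ plus the conditional log-density of $X^0$ given the noise, evaluated at $\e'=(X-R\phi')/\sigma'$. We show that this extra term changes by $o_\PP(1)$ from $\theta$ to $\theta'=\theta+w/\sqrt n$, for bounded $w$. With $C_{\theta'}=\Cov_{\theta'}(\e,X^0)$, the conditional law is Gaussian with mean and covariance
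\[
C_{\theta'}^\top\Omega_{H'}^{-1}\e',\qquad\Var_{\theta'}X^0-C_{\theta'}^\top\Omega_{H'}^{-1}C_{\theta'}.
\]
Each column of $C_{\theta'}$ consists of Fourier coefficients of $\psi_{\theta'}f_{H'}$. Here $\psi_{\theta'}$ is the transfer function of a component of $X^0$, and it is continuous in $\theta'$ in the supremum norm. By dominated convergence,
\[
\int|\psi_{\theta'}f_{H'}-\psi_\theta f|^2f^{-1}d\mu\to0 .
\]
By Lemma \ref{mat}(i), $\Omega^{-1/2}C_\theta$ is bounded and $\|\Omega^{-1/2}(C_{\theta'}-C_\theta)\|\to0$. By Lemma \ref{mat}(iii), $\|\Omega^{1/2}\Omega_{H'}^{-1}\Omega^{1/2}-I\|\to0$. So the two conditional covariances differ by $o(1)$, and they are bounded below by (1). Next,
\[
\Omega^{-1/2}\e'=\frac\sigma{\sigma'}\Big(\xi-n^{-1/2}\Omega^{-1/2}L\Omega^{1/2}\xi-n^{-1/2}\Omega^{-1/2}r\Big).
\]
By \eqref{op}, the two conditional means differ by $o_\PP(1)$, and both are $O_\PP(1)$. The exact log-likelihood ratio is therefore $\Lambda_n(w)+o_\PP(1)$. LAN and efficiency follow from (1). \qed

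\end{document}
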